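# Risk minimizing portfolios and classical solutions of the HJB equation in jump diffusion markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider risk minimization in a jump diffusion market with constant coefficients, nonsingular Brownian volatility, an arbitrary Lévy measure with finite second moment, and a compact convex portfolio constraint. For every continuous, concave, nondecreasing utility on $[0,\infty)$, smooth or not, we prove that the value function is a classical solution of the HJB equation wherever it exceeds the utility. We then identify the remaining set. Apart from wealth levels at which the investor is satiated, it consists of segments along which kinks of the utility survive for an explicit time. Finally, we show that every lower semicontinuous law invariant convex risk measure on $L^1$ is minimized by a portfolio depending only on time and current wealth. If the risk measure is finite, or of divergence type, this portfolio maximizes the Hamiltonian of one of these value functions.

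**Key words:** convex risk measure, jump diffusion market, HJB equation, HJBI equation, classical solution, nonsmooth utility, feedback portfolio.

**Mathematics Subject Classification (2020):** 93E20, 91G10, 91G70, 35B65, 35R09, 60G51.

## 1 Introduction

Mataramvura and Øksendal [15] posed the problem of finding the portfolio which minimizes a convex risk measure of terminal wealth in a market with jumps. They wrote it as a game between the trader and the market, and proved that a smooth solution of the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation is the value of the game. The question of when the value is smooth is left open in [15, Remark 3.4]. Their examples on risk minimization [15, Examples 4.2 and 4.3] stop at nonlinear equations which are not solved.

These equations are degenerate, because the trader may hold no stock. In a Brownian market with cone constraints, the Legendre transform turns the HJB equation into a linear one, and every kink of the utility disappears at once [6]. With jumps the dual equation remains nonlinear, and kinks can survive. They also cannot be assumed away, since expected shortfall leads to the utility $\min(x,m)$.

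We work with constant coefficients, nonsingular Brownian volatility, a Lévy measure with finite second moment, and a compact convex constraint which allows a positive expected return. Let $u(t,x)$ be the maximal expected utility for horizon $t$ and initial wealth $x$. The utility $U$ is any nonconstant, continuous, concave, nondecreasing function on $[0,\infty)$. We prove the following.

(a) The function $u$ is a classical solution of the HJB equation on $\{u>U\}$. This is the main result.

(b) The set $\{u=U\}$ is explicit. It contains no point with $t,x>0$ if $U$ is differentiable and strictly increasing. In general it contains segments along which $u$ is not differentiable.

(c) Every lower semicontinuous law invariant convex risk measure on $L^1$ has a minimizing portfolio in feedback form. For finite risk measures, and for divergence penalties, it is a maximizer in the equation of (a) for a suitable $U$.

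The function $u$ has wealth as its only space variable. The value function of [15] also depends on the density of the market's measure. We show by an example that this function need not even be differentiable.

The paper is arranged as follows. Section 2 contains the model and a discussion of earlier work. We prove (a) in Section 3 (Theorem 3.3), (b) in Section 4 (Theorem 4.1), and (c) in Section 5 (Theorem 5.2) and Example 6.1. Section 6 returns to the examples of [15].

## 2 The market model

Let $B$ be a $d$-dimensional Brownian motion, and let $N$ be an independent Poisson random measure whose Lévy measure $\nu$ on $\mathbb R^d\setminus\{0\}$ satisfies $\int|z|^2\nu(dz)<\infty$. Let $\{\mathcal F_t\}$ be the augmented filtration they generate, and put $\tilde N(dt,dz)=N(dt,dz)-\nu(dz)dt$. The market has a bond with price 1 and $d$ stocks with return process

$$R(t)=\alpha t+\beta B(t)+\int_0^t\!\!\int z\,\tilde N(ds,dz), \tag{2.1}$$

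where $\alpha\in\mathbb R^d$ and $\beta\in\mathbb R^{d\times d}$. The proportions of wealth held in the stocks must lie in a set $K\subset\mathbb R^d$. We assume throughout:

(A1) $\beta$ is invertible.

(A2) $K$ is compact and convex, $0\in K$, and $1+\pi\cdot z\ge0$ for all $\pi\in K$ and $z\in\operatorname{supp}\nu$.

(A3) $\mu:=\max_{\pi\in K}\alpha\cdot\pi>0$.

If (A3) fails, holding only the bond is optimal in all the problems below. We fix $\pi^0\in K$ with $\alpha\cdot\pi^0=\mu$, and we write $a(\pi)=|\beta^T\pi|^2$.

Let $\Pi$ be the set of predictable $K$-valued processes. For $\pi\in\Pi$ the wealth $V=V^{x,\pi}$ solves

$$dV(t)=V(t^-)\,\pi(t)\cdot dR(t);\qquad V(0)=x\ge0. \tag{2.2}$$

Then $V^{x,\pi}=xV^{1,\pi}\ge0$, $E[V(t)]\le xe^{\mu t}$, and $E[\sup_{s\le t}V(s)^2]\le C_tx^2$.

A portfolio can also be described by the amounts $H(t)=V(t^-)\pi(t)$. Let $\hat K$ be the closed convex cone $\{(v,v\pi):v\ge0,\ \pi\in K\}$. On $[0,T]$ the admissible amounts form the set $\mathcal H(x)$ of predictable $H\in L^2([0,T]\times\Omega)$ such that

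$$V^H(t):=x+\int_0^tH\cdot dR\quad\text{satisfies}\quad(V^H(t^-),H(t))\in\hat K\ \text{ a.e.} \tag{2.3}$$

The set of such pairs $(x,H)$ is closed and convex, and each $\mathcal H(x)$ is bounded.

**Definition 2.1** A *risk measure* in this paper is a lower semicontinuous convex map $\rho:L^1(\mathcal F_T)\to(-\infty,\infty]$, with $\rho(0)<\infty$, such that

(i) $\rho(X)\ge\rho(Y)$ if $X\le Y$;

(ii) $\rho(X+m)=\rho(X)-m$ for $m\in\mathbb R$;

(iii) $\rho(X)$ depends only on the law of $X$.

Let $\mathcal M$ be the set of probability measures with bounded density, and let $\zeta(Q)=\sup_X\{E_Q[-X]-\rho(X)\}$. Then $\rho(X)=\sup_{Q\in\mathcal M}\{E_Q[-X]-\zeta(Q)\}$. Since the probability space has no atoms, we also have (see [3])

$$\rho(E[X\mid\mathcal G])\le\rho(X)\quad\text{for every }\sigma\text{-algebra }\mathcal G\subset\mathcal F_T. \tag{2.4}$$

In our market, Problem 2.4 of [15] reads as follows.

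**Problem 2.2** Given $x_0>0$ and $T>0$, find $\pi^*\in\Pi$ which minimizes $\rho(V^{x_0,\pi}(T))$, and find a saddle point $(\pi^*,Q^*)$ for

$$\sup_{\pi\in\Pi}\ \inf_{Q\in\mathcal M}\big\{E_Q[V^{x_0,\pi}(T)]+\zeta(Q)\big\}. \tag{2.5}$$

We will reduce this to an expected utility problem.

**Definition 2.3** A *utility function* is a nonconstant, continuous, concave, nondecreasing function $U$ on $[0,\infty)$, normalized by $U(0)=0$. Its *value function* is

$$u(t,x)=\sup_{\pi\in\Pi}E[U(V^{x,\pi}(t))];\qquad t,x\ge0. \tag{2.6}$$

Here $t$ is the remaining time. The function $u(t,\cdot)$ is nondecreasing, vanishes at 0, and is concave by (2.3). We use the standard dynamic programming principle [17], [18]:

$$u(t+s,x)=\sup_{\pi\in\Pi}E[u(t,V^{x,\pi}(s))]. \tag{2.7}$$

The process $u(T-s,V(s))$ is a supermartingale for every portfolio, and a martingale for an optimal one. By (2.7) and Jensen's inequality,

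$$U(x)\le u(t,x)\le u(t+s,x)\le u(t,xe^{\mu s}).$$

Hence $u$ is continuous, and locally Lipschitz for $x>0$. For $t\le T$ we have, almost everywhere,

$$0\le xu_x\le u\le C_T(1+x),\qquad 0\le u_t\le\mu u. \tag{2.8}$$

The generator of the wealth process is

$$A^\pi\varphi(x)=x\,\alpha\cdot\pi\,\varphi'(x)+\tfrac12x^2a(\pi)\varphi''(x)+\int\big\{\varphi(x+x\,\pi\cdot z)-\varphi(x)-x\,\pi\cdot z\,\varphi'(x)\big\}\nu(dz), \tag{2.9}$$

and the HJB equation is

$$u_t=\max_{\pi\in K}A^\pi u. \tag{2.10}$$

The closest earlier result to Theorem 3.3 is that of Bian, Miao and Zheng [6]. They obtain classical solutions for nonsmooth utilities in Brownian markets with cone constraints. See also [25] for constrained Brownian problems with smooth utilities. In Lévy markets, explicit solutions are known for power utility [16] and for related homogeneous preferences [8]. For general utilities the usual characterization is by viscosity solutions [17], [18]. Kramkov and Sîrbu [13] prove twice differentiability in the initial wealth, at a fixed horizon, in a class of semimartingale markets. They require a $C^2$ utility with relative risk aversion bounded away from 0 and $\infty$. We know of no earlier classical solvability theorem for (2.10) with jumps and a general concave utility.

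For law invariant risk measures in complete markets one can use quantile methods; see e.g. [12]. Backhoff-Veraguas, Reppen and Tangpi [2] treat optimized certainty equivalents of diffusions with controlled drift. They characterize the value, with the density as an extra state, as a viscosity solution of an HJBI equation. Fießinger and Stadje [10] study risk measures in Lévy markets, but they seek time-consistent equilibrium strategies rather than minimizers for Problem 2.2.

## 3 Classical solutions of the HJB equation

We need two tools from the theory of parabolic equations. The first is the maximum principle of Krylov [14] and Tso [23]. We include the short proof of the form we use.

**Lemma 3.1** *Let $w$ be continuous on $[0,\infty)^2$ and $C^{1,2}$ on $(0,\infty)^2$. Let $G\subset(0,T]\times(0,\infty)$ be compact, and let $M,X>0$. Suppose that $w\le M/2$ on $([0,T]\times[0,\infty))\setminus G$, and that $w(t_0,x_0)>3M$ for some $t_0\le T$, $x_0\le X$. Let $\Gamma$ be the set of $(t,x)\in G$ at which $w_t\ge0$, $0\le w_x\le M/X$, and $w(t,\cdot)$ lies below its tangent at $x$ on all of $[0,\infty)$. Then*

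$$\frac{M^2}{X}\le\int_\Gamma w_t\,|w_{xx}|\,dt\,dx. \tag{3.1}$$

*Proof.* Let $(p,q)\in[0,M/X]\times[M,2M]$. The function $w(t,x)-q-px$ is negative outside $G$ and positive at $(t_0,x_0)$. At the first time it reaches 0, it does so at a point of $\Gamma$ where $(w_x,\,w-xw_x)=(p,q)$. If $w$ is smooth near $G$, this map has Jacobian of absolute value $|w_tw_{xx}|$, and the area formula gives (3.1).

In general, mollify $w$ near $G$. The upper limit of the corresponding sets is contained in $\Gamma$, so (3.1) follows from Fatou's lemma. $\square$

The second tool is the Schauder estimate for Bellman equations, due to Safonov [20] and, for viscosity solutions, Wang [24]. Put

$$\mathcal Q_r=(t_0-r^2,t_0+r^2)\times(y_0-r,y_0+r).$$

Let $[\,\cdot\,]_{\gamma;\mathcal Q}$ be the Hölder seminorm for the parabolic distance, and put $[w]_{2+\gamma;\mathcal Q}=[w_t]_{\gamma;\mathcal Q}+[w_{yy}]_{\gamma;\mathcal Q}$.

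**Lemma 3.2** ([20], [24]) *Given $0<\lambda_1\le\lambda_2$, there are $\gamma\in(0,1)$ and $C$ with the following property. Let $a^\pi\in[\lambda_1,\lambda_2]$ be constants, and let $f^\pi$ be functions with uniformly bounded $C^\gamma(\mathcal Q_r)$ norms. Then every bounded continuous viscosity solution of $w_t=\sup_\pi\{a^\pi w_{yy}+f^\pi\}$ in $\mathcal Q_r$ is a classical solution, and*

$$[w]_{2+\gamma;\mathcal Q_{r/2}}\le C\Big(r^{-2-\gamma}\sup_{\mathcal Q_r}|w|+r^{-\gamma}\sup_\pi\sup_{\mathcal Q_r}|f^\pi|+\sup_\pi[f^\pi]_{\gamma;\mathcal Q_r}\Big). \tag{3.2}$$

Our main result is the following.

**Theorem 3.3 (Classical solvability)** *Assume (A1)–(A3). Let $U$ be any utility function, and put*

$$D=\{(t,x):u(t,x)>U(x)\}.$$

*Then $u\in C^{1,2}(D)$, the derivatives $u_t$ and $u_{xx}$ are locally Hölder continuous in $D$, and (2.10) holds at every point of $D$. Moreover, $u_t>0$ and $u_x>0$ in $D$, and on each compact subset of $D$ the maximizers in (2.10) are bounded away from 0.*

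*Proof.* The set $D$ is open and contained in $(0,\infty)^2$. We approximate $u$ by classical solutions and prove a uniform lower bound for their time derivatives in $D$. This bound removes the degeneracy.

**(I) Approximation.** For $n\ge2$ put

$$U_n(x)=\frac n2\int_{\mathbb R}U(xe^y)e^{-n|y|}dy,\qquad \nu_n=1_{\{|z|>1/n\}}\,\nu.$$

Let $u_n$ and $A_n^\pi$ be the value function and generator for the utility $U_n$, in the market where the compensated jumps of size at most $1/n$ are deleted from (2.1).

Since $e^{-|y|}U(x)\le U(xe^y)\le e^{|y|}U(x)$, we have $|U_n-U|\le U/(n-1)$. The two wealth processes belonging to the same portfolio are close in $L^2$, uniformly in $\pi$, and $|U(x)-U(x')|\le U(|x-x'|)$. Hence $u_n\to u$ locally uniformly on $[0,\infty)^2$. The bounds (2.8) hold for $u_n$, uniformly in $n$.

As a function of $\log x$, $xU_n'(x)$ is the convolution of a nonnegative function with $e^{-n|\cdot|}$. Therefore $U_n\in C^2(0,\infty)$, and $x^{n+1}U_n'(x)$ is nondecreasing. Equivalently, $U_n$ is a convex function of $x^{-n}$. This property is preserved by dilations of $x$, by expectations and by suprema, so it passes to $u_n(t,\cdot)$. Together with concavity it gives

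$$\partial_xu_n>0,\qquad 0\le-x\,\partial_{xx}u_n\le(n+1)\,\partial_xu_n\quad\text{a.e.} \tag{3.3}$$

By (2.8) and interpolation, $\partial_xu_n$ is locally Lipschitz for the parabolic distance.

The function $u_n$ is a viscosity solution of its HJB equation. Since $\nu_n$ is finite, the integral term may be evaluated on $u_n$ itself [18]. Thus $w(t,y)=u_n(t,e^y)$ is a viscosity solution of the local equation

$$w_t=\max_{\pi\in K}\big\{\tfrac12a(\pi)w_{yy}+f_n^\pi(t,y)\big\}, \tag{3.4}$$

where, with the convention $w(t,-\infty)=0$,

$$f_n^\pi=\big(\alpha\cdot\pi-\tfrac12a(\pi)\big)w_y+\int\big\{w(t,y+\log(1+\pi\cdot z))-w-\pi\cdot z\,w_y\big\}\nu_n(dz).$$

By (2.8), the first term in the integrand is locally Lipschitz in $(t,y)$, with constant $C(1+|z|)$. So the functions $f_n^\pi$ are locally Lipschitz for the parabolic distance, uniformly in $\pi$.

Fix $n$ and a compact set. By (3.3), we have there $|f_n^\pi|\le C|\pi|$ and $f_n^{s\pi^0}\ge cs-Cs^2$ for $0<s\le1$. Also, a test function touching $w$ from above has second derivative $m\ge-C$. For such $m$, the bracket in (3.4) is

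- at least $cs-Cs^2+cs^2m^+$ at $\pi=s\pi^0$;
- at most $C\varepsilon+C\varepsilon^2m^+$ when $|\pi|<\varepsilon$.

Choosing first $s$ and then $\varepsilon$ small, we may restrict the maximum to $|\pi|\ge\varepsilon$ in the subsolution inequality. The supersolution inequality is preserved by any restriction. By (A1) the restricted equation is uniformly parabolic, so Lemma 3.2 gives

$$u_n\in C^{1,2}((0,\infty)^2),\qquad\partial_tu_n=\max_{\pi\in K}A_n^\pi u_n. \tag{3.5}$$

From now on, the constants $c$ and $C$ do not depend on $n$.

**(II) The time derivative is small only on a small set.** We claim that for every compact $G\subset D$, all large $n$ and all $\varepsilon>0$,

$$\big|\{(t,x)\in G:\partial_tu_n(t,x)\le\varepsilon\}\big|\le C\varepsilon. \tag{3.6}$$

We first show that

$$u(t,x+1)>u(t,x)\quad\text{in }D. \tag{3.7}$$

Otherwise $u(t,\cdot)$ is constant on $[x,\infty)$, so $u(t,x)=\sup U<\infty$. Since $U(x)<u(t,x)$, there is $x'>x$ with $U(x')<\sup U$. Along a maximizing sequence for $u(t,x)$, we then have $P(V(t)\le x')\to0$. By (A1) and Girsanov's theorem there is a measure $\tilde P$, equivalent to $P$ on $\mathcal F_t$, under which every wealth process is a supermartingale. Hence $x\ge x'\tilde P(V(t)>x')\to x'$, a contradiction.

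By (3.7), concavity and uniform convergence, $x\,\partial_xu_n\ge c_0>0$ on $G$ for large $n$. For $0<s\le1$ write

$$A_n^{s\pi^0}u_n=s\mu\,x\,\partial_xu_n-J_s.$$

Concavity gives $J_s\ge0$. Let $G\subset[0,T]\times[x_1,x_2]$ with $x_1>0$. For $t\le T$ we have

$$\int_{x_1/2}^{2x_2}|\partial_{xx}u_n|\,dx\le\partial_xu_n(t,x_1/2)\le C.$$

Moreover, for all $\theta\ge-1$,

$$\int_{x_1}^{x_2}\big\{u_n(t,x)+x\theta\,\partial_xu_n(t,x)-u_n(t,x+x\theta)\big\}dx\le C\theta^2.$$

For $|\theta|\le1/2$ this follows from Taylor's formula and the preceding bound. For $|\theta|>1/2$ it follows from (2.8). Taking $\theta=s\,\pi^0\cdot z$ and integrating against $\nu_n$, we get $\int_GJ_s\le Cs^2$.

It suffices to prove (3.6) for small $\varepsilon$. Put $s=2\varepsilon/(\mu c_0)\le1$. By (3.5), $\partial_tu_n\ge2\varepsilon-J_s$ on $G$. So the set in (3.6) is contained in $\{J_s\ge\varepsilon\}$, and Chebyshev's inequality proves the claim.

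**(III) A lower bound for the time derivative.** Let $\Lambda\subset D$ be compact. We prove that

$$\partial_tu_n\ge c>0\quad\text{on }\Lambda\text{ for all large }n. \tag{3.8}$$

Choose $T,X,M>0$ such that $\Lambda\subset[0,T]\times[0,X]$ and $u-U\ge7M$ on $\Lambda$. Put $\psi(t,x)=\eta e^{\varkappa t}x^2$. We take $\varkappa$ so large that $\psi_t\ge A_n^\pi\psi$ for all $n$ and $\pi$. We then take $\eta>0$ so small that $\psi\le M$ on $[0,T]\times[0,X]$. By (2.8), the set

$$G=\{(t,x)\in[0,T]\times[0,\infty):u-U-\psi\ge M/4\}$$

is a compact subset of $D$. For large $n$ we have $u_n-U_n\ge6M$ on $\Lambda$, and $u_n-U_n-\psi\le M/2$ on $([0,T]\times[0,\infty))\setminus G$.

For $L\ge1$ and $\delta>0$ define

$$h(t,x)=\frac{u_n(t+\delta,x)-u_n(t,x)}{\delta}\ge0,\qquad w=u_n-U_n-\psi-L\,t\,h.$$

We take $\delta$ so small, depending on $n$ and $L$, that $|h-\partial_tu_n|\le1/L$ on $G$.

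Fix a point of $G$. Let $\pi$ be a maximizer in (3.5) at this point, and put $\mathcal P=\partial_t-A_n^\pi$. At this point $\mathcal Pu_n=0$, $\mathcal Ph\ge0$ and $\mathcal P\psi\ge0$. By concavity, $A_n^\pi U_n\le x\,\alpha\cdot\pi\,U_n'$. Therefore

$$\mathcal Pw\le x\,\alpha\cdot\pi\,U_n'-Lh. \tag{3.9}$$

Suppose that $w>3M$ somewhere on $\Lambda$, and let $\Gamma$ be as in Lemma 3.1. At a point of $\Gamma$, the function $w(t,\cdot)$ lies below its tangent on the whole half line. So $w_{xx}\le0$, and the integral term in $A_n^\pi w$ is nonpositive. Hence (3.9) gives

$$w_t+\tfrac12x^2a(\pi)|w_{xx}|+Lh\le x\,\alpha\cdot\pi\,(U_n'+w_x)\le C|\pi|\quad\text{on }\Gamma. \tag{3.10}$$

All three terms on the left are nonnegative. If $\pi=0$, then $w_t=0$. If $\pi\ne0$, then $w_t\le C|\pi|$ and, by (A1), $|w_{xx}|\le C/|\pi|$. In both cases

$$w_t|w_{xx}|\le C\quad\text{and}\quad\partial_tu_n\le C/L\quad\text{on }\Gamma,$$

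where $C$ is independent of $n$, $L$ and $\delta$. By (3.1) and (3.6),

$$M^2/X\le C|\Gamma|\le C/L.$$

This is false for a sufficiently large $L$, which we can choose independently of $n$. For this $L$ we have $w\le3M$ on $\Lambda$, and so $LTh\ge2M$ there. Letting $\delta\to0$ gives (3.8).

**(IV) Uniform Hölder estimates.** Let $\pi$ be a maximizer in (3.5) at a point of $\Lambda$. The integral term is nonpositive, so by (3.8)

$$c\le\partial_tu_n\le C|\pi|-c|\pi|^2|\partial_{xx}u_n|.$$

Consequently

$$|\pi|\ge c\quad\text{and}\quad|\partial_{xx}u_n|\le C\quad\text{on }\Lambda. \tag{3.11}$$

Return to $w(t,y)=u_n(t,e^y)$, and fix a cylinder $\mathcal Q$ whose closure corresponds to a subset of $D$. Apply (3.11) on a neighbourhood of $\overline{\mathcal Q}$. There the maximum in (3.4) can be restricted to $|\pi|\ge c$, so Lemma 3.2 applies with $\gamma$ and $C$ independent of $n$. In particular, $[w]_{2+\gamma;\mathcal Q}$ is finite for each $n$. Also $w$, $w_t$, $w_y$, $w_{yy}$ and $[w_y]_{\gamma;\mathcal Q}$ are bounded on $\mathcal Q$, uniformly in $n$.

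Let $r\le1$ and $\mathcal Q_{2r}\subset\mathcal Q$. Put $k=\max_K|\pi|$ and

$$\omega(r)=\int_{|z|\le r/(2k)}|z|^2\nu(dz).$$

We split the integral in $f_n^\pi$ at $|z|=r/(2k)$. For the smaller jumps, $j=\log(1+\pi\cdot z)$ satisfies $|j|\le r$, and the integrand equals

$$j^2\int_0^1(1-s)\,w_{yy}(t,y+sj)\,ds+(j-\pi\cdot z)\,w_y.$$

On $\mathcal Q_r$ this is bounded by $C|z|^2$, and its Hölder seminorm is at most $C|z|^2(1+[w]_{2+\gamma;\mathcal Q_{2r}})$. For the larger jumps, the Hölder norm of the integrand is at most $C(1+|z|)$, and the integral of this bound is at most $Cr^{-2}$. Thus (3.2) gives

$$[w]_{2+\gamma;\mathcal Q_{r/2}}\le C\,\omega(r)\,[w]_{2+\gamma;\mathcal Q_{2r}}+Cr^{-3}. \tag{3.12}$$

We absorb the first term on the right in the usual way; compare [22]. Let $\Theta<\infty$ be the supremum of $r^3[w]_{2+\gamma;\mathcal Q_r}$ over all cylinders with $r\le r_1$ and $\mathcal Q_{2r}\subset\mathcal Q$. Given such a cylinder, apply (3.12) with radius $r/4$, centred at each of its points. The cylinders of radius $r/2$ which appear on the right are again among those defining $\Theta$. Joining any two points of $\mathcal Q_r$ by a bounded number of short steps, we obtain

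$$\Theta\le C\omega(r_1)\Theta+C.$$

Since $\omega(r_1)\to0$ as $r_1\to0$, a fixed small $r_1$ gives $\Theta\le C$ for all large $n$.

**(V) Passage to the limit.** By (IV), $u_n\to u$ in $C^{1,2}_{\rm loc}(D)$, and $u_t$ and $u_{xx}$ are locally Hölder continuous. On compact subsets of $D$, the integrand in $A_n^\pi u_n$ is bounded by $C|z|^2$. Hence $A_n^\pi u_n\to A^\pi u$ uniformly in $\pi$, and (2.10) follows. Finally, $u_x>0$ by (3.7) and $u_t>0$ by (3.8). Every maximizer satisfies $u_t\le C|\pi|$, and so is locally bounded away from 0. $\square$

**Remark 3.4** The proof needs no density or lower bound for $\nu$, and the jumps may have infinite variation. The reason is that the tangent lines in Lemma 3.1 are global, so the jump term in (3.10) has a sign.

**Remark 3.5** At points of $D$ where $u_{xx}<0$, the function $\pi\mapsto A^\pi u$ is strictly concave. There the maximizer is unique and depends continuously on $(t,x)$.

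## 4 The singular set

We now determine the complement of $D$. Let $\mathcal C=\bigcup_{s>0}sK$ be the cone generated by $K$. For $\delta\ge0$ define

$$\begin{aligned}
k_+(\delta)&=\sup_{h\in\mathcal C}\Big\{\alpha\cdot h-\delta\int(1+h\cdot z)^-\,\nu(dz)\Big\},\\
k_-(\delta)&=\sup_{h\in\mathcal C}\Big\{\alpha\cdot h-\delta\int(h\cdot z-1)^+\,\nu(dz)\Big\}.
\end{aligned} \tag{4.1}$$

These functions are convex and nonincreasing, with values in $(0,\infty]$, and $k_\pm(0)=\infty$. Taking $h=\pi^0$ gives $k_+\ge\mu$. With the convention $1/\infty=0$, put

$$\kappa(r)=k_+(r-1)+k_-(1-1/r),\qquad\tau(r)=\int_1^r\frac{ds}{s\,\kappa(s)};\qquad r\ge1. \tag{4.2}$$

Let $r_0=\inf\{r:\kappa(r)<\infty\}\in[1,\infty]$. Then $\tau(r)=0$ for $r\le r_0$. On $(r_0,\infty)$ the function $\kappa$ is continuous, and $\tau$ is $C^1$ and strictly increasing.

Given $p_-\ge p_+>0$, put $r=p_-/p_+$. For $0\le t<\tau(r)$, define $r(t)>r_0$ by $\tau(r(t))=\tau(r)-t$, and put

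$$p_+(t)=p_+\exp\Big(\int_0^tk_+(r(s)-1)\,ds\Big),\qquad p_-(t)=p_-\exp\Big(-\int_0^tk_-(1-1/r(s))\,ds\Big). \tag{4.3}$$

Since $r'(t)=-r(t)\kappa(r(t))$, we have $p_-(t)/p_+(t)=r(t)>1$.

**Theorem 4.1 (The lifetime of a kink)** *Let $U$ be a utility function, let $x>0$, and put $p_\pm=U'(x\pm)$.*

*(i) Suppose $p_+>0$, and put $r=p_-/p_+$. Then $u(t,x)=U(x)$ if and only if $t\le\tau(r)$. For $t<\tau(r)$ we have $u_x(t,x\pm)=p_\pm(t)$. In particular, $u(t,\cdot)$ is not differentiable at $x$ for these $t$.*

*(ii) Suppose $p_+=0$. Then $u(t,x)=U(x)$ and $u_x(t,x-)=p_-e^{-k_-(1)t}$ for all $t>0$.*

*Proof.* We first prove (i).

**(I) An upper bound.** Let $t<\tau(r)$, and put $w(s,\xi)=p_+(s)\xi^+-p_-(s)\xi^-$ for $s\le t$. Define

$$j(\xi,\theta)=(\xi+\theta)^-\ \text{ for }\xi>0,\qquad j(\xi,\theta)=(\xi+\theta)^+\ \text{ for }\xi\le0.$$

Write $w_\xi$ for the left derivative. For every $H\in\mathcal C$,

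$$w_\xi(s,\xi)\,\alpha\cdot H-(p_-(s)-p_+(s))\int j(\xi,H\cdot z)\,\nu(dz)\le w_s(s,\xi). \tag{4.4}$$

For $\xi\ne0$ this follows from (4.1) and (4.3), on writing $H=|\xi|h$. For $\xi=0$ it follows by monotone convergence as $\xi\uparrow0$.

Let $\xi(s)=V^{x',\pi}(s)-x$ with $x'\ge0$. Then $d\xi=H\cdot dR$, where $H$ is square integrable and takes values in $\mathcal C$. Apply the Meyer–Itô formula [19, Ch. IV] to

$$w(t-s,\xi(s))=p_+(t-s)\,\xi(s)-\big(p_-(t-s)-p_+(t-s)\big)\,\xi(s)^-.$$

The local time term is nonincreasing. The remaining drift is nonpositive by (4.4), and the stochastic integrals are martingales. Hence $E[w(0,\xi(t))]\le w(t,x'-x)$. Since $U(\cdot)\le U(x)+w(0,\cdot-x)$, we obtain

$$u(t,x')\le U(x)+w(t,x'-x)\quad\text{for all }x'\ge0. \tag{4.5}$$

Thus $u(t,x)=U(x)$ for $t<\tau(r)$, and by continuity for $t=\tau(r)$. For $t<\tau(r)$, (4.5) also gives

$$u_x(t,x+)\le p_+(t),\qquad u_x(t,x-)\ge p_-(t). \tag{4.6}$$

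**(II) A lower bound.** Suppose $u(t_0,x)=U(x)$ for some $t_0>0$. Then the same holds for all $t\le t_0$. For these $t$ put

$$q_\pm(t)=u_x(t,x\pm),\qquad\bar w(t,\xi)=q_+(t)\xi^+-q_-(t)\xi^-.$$

Since $u$ is nondecreasing in $t$, the function $q_+$ is nondecreasing and $q_-$ is nonincreasing.

Fix $h\in\mathcal C$ and $\xi\in\{-1,1\}$. For small $\varepsilon>0$ the constant portfolio $\varepsilon h/x$ belongs to $K$. Use it with initial wealth $x+\varepsilon\xi$. Then $(V(s)-x)/\varepsilon\to\xi+h\cdot R(s)$ in $L^2$ as $\varepsilon\to0$. By concavity, $|u(t,x')-u(t,x)|\le C|x'-x|$ for all $x'\ge0$. So (2.7) yields

$$\bar w(t+s,\xi)\ge E[\bar w(t,\xi+h\cdot R(s))];\qquad t+s\le t_0. \tag{4.7}$$

Let $g$ be continuous, of linear growth, and zero near the origin. Then $E[g(R(s))]/s\to\int g\,d\nu$ as $s\to0$. For bounded $g$ this is [21, Corollary 8.9], and the tails are controlled by $E|R(s)|^2=O(s)$.

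Apply this in (4.7), and take the supremum over $h$. With $\bar r=q_-/q_+$, we obtain for a.e. $t<t_0$

$$q_+'\ge q_+\,k_+(\bar r-1),\qquad q_-'\le-q_-\,k_-(1-1/\bar r). \tag{4.8}$$

Hence $\kappa(\bar r)<\infty$ and $\bar r'\le-\bar r\kappa(\bar r)<0$ almost everywhere. It follows that $\bar r$ is strictly decreasing and exceeds $r_0$ on $[0,t_0)$. The monotone function $\tau(\bar r(t))$ therefore has derivative at most $-1$ almost everywhere, so

$$0\le\tau(\bar r(t))\le\tau(r)-t;\qquad t\le t_0.$$

This proves $t_0\le\tau(r)$. It also gives $\bar r(t)\le r(t)$ for $t<\tau(r)$, which forces equality in (4.6). This completes the proof of (i).

**(III) The case $p_+=0$.** Here $U(x)=\sup U$, so $u(t,x)=U(x)$ and $q_+=0$. The argument for (4.8) gives $q_-'\le-k_-(1)q_-$ at almost every $t$ with $q_-(t)>0$. Hence $q_-(t)\le p_-e^{-k_-(1)t}$ for $t>0$, also when $k_-(1)=\infty$. If $k_-(1)<\infty$, the opposite inequality follows from (I) with $p_+(s)=0$ and $p_-(s)=p_-e^{-k_-(1)s}$. $\square$

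Let $\bar x=\inf\{x:U(x)=\sup U\}\in(0,\infty]$ be the satiation level. Theorems 3.3 and 4.1 combine as follows.

**Corollary 4.2** *The set $(0,\infty)^2\setminus D$ is the union of $\{(t,x):t>0,\ x\ge\bar x\}$ and the segments*

$$\big(0,\ \tau(U'(x-)/U'(x+))\big]\times\{x\},$$

*where $x$ runs through the kinks of $U$ in $(0,\bar x)$. In particular, if $U$ is differentiable on $(0,\infty)$ and strictly increasing, then $u$ is a classical solution of (2.10) on all of $(0,\infty)^2$.*

**Remark 4.3** The function $\tau$ does not depend on $\beta$. If $\nu=0$, then $\tau\equiv0$, in agreement with the instantaneous smoothing in [6].

Now let $d=1$ and $\alpha>0$. Then $k_+(\delta)<\infty$ if $\delta\int z^-\nu(dz)>\alpha$, and $k_-(\delta)<\infty$ if $\delta\int z^+\nu(dz)>\alpha$. So large kinks persist whenever $\int z^-\nu(dz)>0$ and $\int z^+\nu(dz)>\alpha$. If both integrals are infinite, every kink persists for a positive time, however large the Brownian volatility is.

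The piecewise linear utility $w(0,\cdot)$ is the one used in the study of gain–loss ratios in [5].

## 5 Risk minimizing portfolios in feedback form

We first describe the optimal portfolios for a given utility.

**Proposition 5.1** *Let $U$ be a utility function, let $\pi\in\Pi$, and put $V=V^{x_0,\pi}$.*

*(i) Suppose $\pi$ attains $u(T,x_0)$. Then the following holds for a.e. $(s,\omega)$. If $(T-s,V(s^-))\in D$, then $\pi(s)$ is a maximizer in (2.10) at this point. If $(T-s,V(s^-))\notin D$ and $0<V(s^-)\le\bar x$, then $\pi(s)=0$.*

*(ii) Conversely, suppose $\pi$ is such a maximizer until $(T-s,V(s))$ first leaves $D$, and is zero afterwards. Then $\pi$ attains $u(T,x_0)$.*

*Proof.* (i) Take an open rectangle with rational vertices and closure in $D$. Follow $(T-s,V(s))$ from a rational time at which it lies in this rectangle until it leaves. On this time interval Itô's formula applies, by Theorem 3.3, and the drift of $u(T-s,V(s))$ is $A^{\pi(s)}u-u_t$. The process is a martingale, so the drift vanishes. These intervals cover all but countably many of the times spent in $D$.

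By Corollary 4.2, the points outside $D$ with $0<x\le\bar x$ lie on countably many levels. For each such level $x$, the occupation times formula [19, Ch. IV] gives $\int_0^T1_{\{V(s^-)=x\}}\,a(\pi(s))\,ds=0$. By (A1), $\pi=0$ almost everywhere on these levels.

(ii) Exhaust $D$ by relatively compact open sets, with exit times $\sigma_k\uparrow\sigma\le T$. Itô's formula gives $u(T,x_0)=E[u(T-\sigma_k,V(\sigma_k))]$. By quasi-left continuity, $V(\sigma_k)\to V(\sigma)$, so $\sigma$ is the exit time from $D$. By (2.8) and dominated convergence,

$$u(T,x_0)=E[u(T-\sigma,V(\sigma))]=E[U(V(\sigma))]=E[U(V(T))].\qquad\square$$

We now turn to Problem 2.2.

**Theorem 5.2 (Risk minimizing portfolios)** *Let $\rho$ be a risk measure in the sense of Definition 2.1, and fix $x_0,T>0$.*

*(i) There is a risk minimizing portfolio $\pi^*\in\Pi$, with wealth $V^*$, and a Borel function $\hat\pi:[0,T]\times[0,\infty)\to K$ such that*

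$$\pi^*(s)=\hat\pi(s,V^*(s^-))\quad\text{for a.e. }(s,\omega). \tag{5.1}$$

*The process $V^*$ is Markov.*

*(ii) Suppose in addition that $\rho$ is finite on $L^1$. Then there are $Q^*\in\mathcal M$ and a Lipschitz utility function $U$ such that*

- *$(\pi^*,Q^*)$ is a saddle point for (2.5);*
- *$dQ^*/dP$ is a supergradient of $U$ at $V^*(T)$, almost surely;*
- *$\pi^*$ maximizes $E[U(V^{x_0,\pi}(T))]$.*

*With $u$ and $D$ defined by this $U$, we may choose $\hat\pi(s,x)$ to be a maximizer in (2.10) whenever $(T-s,x)\in D$, and to be zero at all other points with $x\le\bar x$.*

*Proof.* **(I) A minimizer without memory.** The map $H\mapsto\rho(V^H(T))$ is convex and lower semicontinuous on the closed bounded convex set $\mathcal H(x_0)$. Its minimizers therefore form a nonempty closed convex subset of a Hilbert space. Let $H^*$ be the unique minimizer of least norm, and put $V^*=V^{H^*}$.

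Fix $s\in(0,T)$. For $t\ge s$, let $\mathcal G_t$ be generated by the null sets, by $V^*(s)$, and by the increments of $B$ and $N$ on $(s,t]$. Put $\mathcal G=\mathcal G_T$. By independence of increments, $E[Y\mid\mathcal G]=E[Y\mid\mathcal G_t]$ for integrable $\mathcal F_t$-measurable $Y$. Define

$$H'(t)=H^*(t)\ \text{ for }t\le s,\qquad H'(t)=E[H^*(t)\mid\mathcal G]\ \text{ for }t>s.$$

Then $H'$ has a predictable version, and

$$V^{H'}(t)=E[V^*(t)\mid\mathcal G];\qquad t\ge s. \tag{5.2}$$

Both statements are immediate for simple integrands, and they extend by $L^2$ continuity.

Since $\hat K$ is closed and convex, (5.2) shows that $H'\in\mathcal H(x_0)$. By (2.4), $H'$ is also a minimizer, and its norm does not exceed that of $H^*$. Hence $H'=H^*$.

So $V^*(t)$ is $\mathcal G$-measurable for $t\ge s$, which gives the Markov property. Likewise, $E[H^*(t)\mid\mathcal F_s]$ is a function of $V^*(s)$ for a.e. $t>s$. If $s$ is a Lebesgue point of $t\mapsto H^*(t)\in L^2(P)$, then

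$$H^*(s)=\lim_{\delta\to0}\frac1\delta\int_s^{s+\delta}E[H^*(t)\mid\mathcal F_s]\,dt\quad\text{in }L^2(P).$$

Thus $H^*(s)$ is a function of $V^*(s)$ for a.e. $s$. Conditioning on $(s,V^*(s^-))$ in the product space $[0,T]\times\Omega$ gives a jointly Borel version $\hat H(s,x)$. Put $\hat\pi(s,x)=\hat H(s,x)/x$ where this is defined and lies in $K$, and $\hat\pi=0$ elsewhere. This proves (i).

**(II) The saddle point.** Now let $\rho$ be finite, and hence continuous, on $L^1$. Put $X^*=V^*(T)$. By the sum rule for subdifferentials, there is $Z\in L^\infty$ such that

$$\rho(X)\ge\rho(X^*)-E[Z(X-X^*)]\quad\text{for all }X\in L^1, \tag{5.3}$$

$$E[Z\,V^{x_0,\pi}(T)]\le E[ZX^*]\quad\text{for all }\pi\in\Pi. \tag{5.4}$$

Monotonicity and translation invariance give $Z\ge0$ and $E[Z]=1$. Put $dQ^*=Z\,dP$. By (5.3), $E_{Q^*}[X^*]+\zeta(Q^*)=-\rho(X^*)$, so $Q^*$ is a best response to $\pi^*$. By (5.4), $\pi^*$ is a best response to $Q^*$.

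**(III) The utility.** Let $S$ be the support of the law of $(X^*,Z)$. We claim that $S$ contains no two points $(x_1,z_1)$ and $(x_2,z_2)$ with $x_1<x_2$ and $z_1<z_2$.

Suppose it does. Choose disjoint events $\Omega_1,\Omega_2$ of the same positive probability, such that $(X^*,Z)$ is very close to $(x_i,z_i)$ on $\Omega_i$. Since there are no atoms, we can interchange the conditional laws of $X^*$ on these two events. This produces $X$ with the same law as $X^*$ and with $E[Z(X-X^*)]<0$. That contradicts (5.3) and law invariance.

With the convention $\sup\emptyset=0$, define

$$g(y)=\sup\{z:(x,z)\in S\text{ for some }x>y\},\qquad U(x)=\int_0^xg(y)\,dy.$$

The function $g$ is bounded, nonnegative and nonincreasing. If $(x,z)\in S$, then $g\ge z$ on $[0,x)$ and $g\le z$ on $[x,\infty)$. Hence, almost surely,

$$U(y)\le U(X^*)+Z(y-X^*)\quad\text{for all }y\ge0. \tag{5.5}$$

By (5.4) with $\pi=0$ we have $E[ZX^*]\ge x_0>0$, so $U$ is not constant. By (5.4) and (5.5), $\pi^*$ maximizes the expected utility.

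Finally, let $F$ be the Borel set on which $\hat\pi$ fails the last assertion of the theorem. By Proposition 5.1(i), the process $(s,V^*(s^-))$ spends no time in $F\cap\{x>0\}$. On $F$ we redefine $\hat\pi$ as a Borel selection of maximizers where $(T-s,x)\in D$, and as 0 elsewhere. This does not change $V^*$. $\square$

**Remark 5.3** The relation between law invariance, opposite ordering and expected utility used in (III) goes back to [9] and [7]. Markov controls are often obtained from the mimicking theorem [11], as in [2]. The averaging argument in (I) stays on the given probability space, and it does not use (A1).

**Remark 5.4** Both $\hat\pi$ and $U$ depend on $x_0$ and $T$. For a general risk measure, Theorem 5.2 gives the existence of $U$ but no formula for it. For the penalties considered in [15], the utility is explicit up to one real parameter, as we show next.

## 6 Examples

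**Example 6.1** As in [15, Examples 4.2 and 4.3], let the penalty be $E[\zeta_0(dQ/dP)]$. We assume that $\zeta_0:[0,\infty)\to(-\infty,\infty]$ is convex, lower semicontinuous, superlinear and finite near 1. We call the resulting risk measure one *of divergence type*. The class includes the entropic risk measure, which is not finite on $L^1$. Put

$$U_0(\xi)=\inf_{z\ge0}\{z\xi+\zeta_0(z)\}.$$

For integrable $X\ge0$ and $y$ in the interior of the domain of $\zeta_0$, Lagrange duality gives the optimized certainty equivalent formula [4]:

$$\inf_{Z\in L^\infty_+,\ E[Z]=y}E[ZX+\zeta_0(Z)]=\max_{m\in\mathbb R}\{my+E[U_0(X-m)]\}. \tag{6.1}$$

Let $\Phi(t,x,y)$ be the supremum over $\pi\in\Pi$ of the left side, with $X=V^{x,\pi}(t)$. This is the function corresponding to [15, (4.17)], with $y$ as the initial value of the density. By (6.1),

$$\Phi(t,x,y)=\sup_m\{my+u^m(t,x)\},\qquad u^m(t,x)=\sup_{\pi\in\Pi}E[U_0(V^{x,\pi}(t)-m)]. \tag{6.2}$$

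Let $V^*$ be as in Theorem 5.2(i), and let $m^*$ attain the maximum in (6.1) for $X=V^*(T)$ and $y=1$. Then $m^*$ attains the supremum in (6.2) at $(T,x_0,1)$. Moreover, $\pi^*$ is optimal for

$$U(x)=U_0(x-m^*)-U_0(-m^*),$$

and every optimal portfolio for $U$ is risk minimizing. The function $U$ is not constant, since otherwise the zero payoff would be as good as the sure payoff $x_0$.

So Theorems 3.3 and 4.1 and Proposition 5.1 apply, and $\hat\pi$ can be chosen as in the last assertion of Theorem 5.2. If $\zeta_0$ is strictly convex on its domain, then $U_0$ is differentiable. In that case $u^{m^*}$ is a classical solution for all $t>0$ and $0<x<\bar x$.

**Example 6.2** Expected shortfall at level $b\in(0,1)$ corresponds to $\zeta_0=0$ on $[0,1/b]$ and $\zeta_0=\infty$ elsewhere. Then $U_0(\xi)=-\xi^-/b$. Let $u$ be the value function of $\min(x,1)$. By Corollary 4.2, it is a classical solution for $t>0$ and $0<x<1$. For $m>0$,

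$$m+u^m(T,x_0)=m-\frac mb\big(1-u(T,x_0/m)\big).$$

This is a concave function of $m$, equal to $m$ for $m\le x_0$. By Theorem 4.1(ii), its right derivative at $x_0$ is $1-e^{-k_-(1)T}/b$. Hence holding only the bond minimizes expected shortfall if and only if

$$k_-(1)\,T\le\log(1/b).$$

Otherwise $m^*>x_0$, and $\pi^*$ is a maximizer in the classical equation as long as $0<V^*<m^*$. In the Black–Scholes market $k_-(1)=\infty$, so the second case always occurs; compare [1].

**Example 6.3** We show that the function $\Phi$ need not be differentiable. Let $d=1$ and $\beta\ne0$, and take

$$\nu=\lambda(\delta_j+\delta_{-j}),\qquad K=[0,1/j],\qquad 0<j<1,\qquad 0<\alpha<\lambda j.$$

Then $\mu=\alpha/j$. From (4.1), $k_\pm(\delta)=\mu$ for $\delta\ge\alpha/(\lambda j)$, and $k_\pm(\delta)=\infty$ otherwise. Therefore

$$r_0=\frac{\lambda j}{\lambda j-\alpha},\qquad\tau(r)=\frac1{2\mu}\log^+\frac r{r_0},\qquad p_\pm(t)=p_\pm e^{\pm\mu t}.$$

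Choose $0<p_+<1<p_-$ with $p_-/p_+>r_0$. Let $\zeta_0=0$ on $[p_+,p_-]$ and $\zeta_0=\infty$ elsewhere, so that $U_0(\xi)=p_+\xi^+-p_-\xi^-$. We claim that for $x>0$, $0<t<\tau(p_-/p_+)$ and $p_+<y<p_-(t)$,

$$\Phi(t,x,y)=x\max\{y,\ p_+e^{\mu t}\}. \tag{6.3}$$

Put $y'=\max\{y,p_+(t)\}$, which lies in $[p_+(t),p_-(t)]$. For $m>0$, (4.5) gives $u^m(t,x)\le y'(x-m)$. Hence $my+u^m(t,x)\le xy'$. For $m\le0$ we have $u^m(t,x)=p_+(xe^{\mu t}-m)$, so $my+u^m(t,x)\le xp_+(t)$. The choices $m=x$ and $m=0$ give the values $xy$ and $xp_+(t)$, respectively. This proves (6.3).

Thus $\Phi$ has a kink along the surface $y=p_+e^{\mu t}$, in the interior of its domain. The smoothness hypothesis of [15, Theorem 3.2] therefore fails for this function, although the Brownian volatility is nonzero. The reduced functions $u^m$ are classical solutions off the explicit segments of Corollary 4.2.
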